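\documentclass[conference,10pt]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,vlined,ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}

\title{Near-Minimax Interference Constrained Beam Alignment for Moving Multipath Channels via Local Restarts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A large antenna array has many beams, and a moving user crosses them quickly. Regret bounds based on a variation budget pay for both effects. We show that the number of beams can be replaced by the number of moving propagation paths. Consider a linear array with $M$ antennas, the DFT codebook, and noisy reports of signal strength and interference at per-antenna SNR $1/\sigma^2$. The channel is an arbitrary static background plus $L$ paths, with total angular travel $P$ and total gain variation $B$. Let $\Delta=1+P+B/M$. Under Slater's condition with a fixed margin, we give an algorithm whose expected dynamic regret and cumulative constraint violation over $T$ slots are
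$\tilde O\big((\sigma^2L\Delta)^{1/3}T^{2/3}+\sqrt{ML\Delta T}\big)$,
in units of the full array gain. The leading term in $T$ does not grow with the array. The algorithm needs the noise level and the horizon, but not $L$, $P$, $B$ or the margin, and the paths may cross or cancel. For $16\le L\le M/4$, $T\ge L$ and $P+B/M\ge1$, we prove that the regret bound is minimax optimal up to logarithmic factors, and that no choice of beam shapes improves its first term. We also give a one-path channel on which our regret is sublinear, while every algorithm that sees the DFT beams only through an isotropic kernel, with random tie-breaking, has linear regret.
\end{abstract}

\section{Introduction}

Millimeter wave (mmWave) links compensate for path loss with narrow beams from large arrays. As users move, the transmitter has to keep its beam aligned and its interference low, often from signal strength reports alone. Deng, Zhou, Ghosh, Gupta and Shroff \cite{deng} modeled this task as a non-stationary kernelized bandit with constraints, and asked whether it can be solved with few samples in a multipath channel. Their algorithm restarts periodically. It has regret and violation of order $\gamma^{7/8}B_\Delta^{1/4}T^{3/4}$, where $\gamma$ is an information gain and $B_\Delta$ is a known variation budget. They left adaptive restarts as an open problem.

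Sharper general-purpose bounds are now known, but they do not explain how tracking scales with the array. Three difficulties stand in the way. \textbf{(I) The array is paid for twice.} With $M$ beams, an angular travel $P$ produces a variation of order $MP$. A variation budget does not say where the changes occur, so each change is charged a search over all $M$ beams. \textbf{(II) Paths can hide.} Two paths with opposite phases can cancel, travel unseen, and reappear far from the current beam. Searching near the current beam is therefore not enough. \textbf{(III) Every beam changes.} DFT sidelobes decay only as the inverse of the angular distance, so a moving path disturbs the whole codebook. The paths of the other users also change which beams are allowed.

This leads to the following question: \textit{Is the cost of interference constrained beam tracking determined by the number of beams, or by the number of moving paths?}

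We show that it is determined by the paths. Even without constraints and with known budgets, the best bound in terms of variation alone \cite{zhang} reads
\begin{equation}\label{eq:old}
\tilde O\big((\sigma^2M\Delta)^{1/3}T^{2/3}+\sqrt{M^2\Delta T}\big)
\end{equation}
in this problem. We replace one factor $M$ by $L$ in both terms. The method is to forget locally. We arrange the beams in a binary tree, erase old measurements quickly in small cells where changes have been found, and erase them slowly elsewhere. Short randomized tests decide which cells these are. The paths are never estimated.

Our contributions are as follows.

\textbf{1) Algorithm Design:} We develop a constrained UCB algorithm with local restarts. Its only inputs are the codebook size, the horizon and the noise level.

\textbf{2) Upper Bounds:} We define a notion of local drift for constrained bandits, and bound regret and violation under it and Slater's condition (Theorem~\ref{thm:upper}). Neither quantity is allowed to cancel across slots. Multipath channels have local drift for linear and square planar arrays (Lemma~\ref{lem:local}). For a linear array with the DFT codebook, this gives the rate in the abstract (Corollary~\ref{cor:beam}).

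\textbf{3) Lower Bounds:} For that array and codebook, the regret rate is optimal up to logarithms when $16\le L\le M/4$, $T\ge L$ and $P+B/M\ge1$ (Theorem~\ref{thm:lower}). Algorithms that treat all beams symmetrically can fail on a single moving path (Proposition~\ref{prop:blind}).

\section{Related Work}

\subsection{Beam Alignment}
Hashemi et al.\ \cite{hashemi} shorten the beam search by assuming a unimodal reward. Under unimodality, Combes and Proutiere \cite{combes} obtain regret that is independent of the number of arms, also for smoothly varying rewards. Multipath and sidelobes violate this assumption. For static sparse channels, Hassanieh et al.\ \cite{hassanieh} find the paths with multi-lobe beams. Qin et al.\ \cite{qin} prove $\tilde O(k^{1/3}T^{2/3})$ regret for $k$ static paths under an identifiability condition. They treat mobility by periodic restarts and evaluate it experimentally. We allow the paths to move, assume neither separation nor identifiability, and put no sparsity condition on the static part of the channel.

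\subsection{Non-stationary Bandits}
Besbes, Gur and Zeevi \cite{besbes} established the $T^{2/3}$ rate under a variation budget. With $K$ arms, variance $s^2$ and known variation $B_\infty\ge1$, the minimax regret for bounded rewards is $\tilde\Theta((s^2KB_\infty)^{1/3}T^{2/3}+\sqrt{KB_\infty T})$ when this is below $T$ \cite{zhang}; see also \cite{weihong}. Setting $K=M$, $s^2=\sigma^2/M$ and $B_\infty\asymp M\Delta$ gives \eqref{eq:old}. Randomized change tests remove the need to know the budget \cite{auer,master}, also for kernelized bandits \cite{hong} and, over dyadic cells, for Lipschitz bandits \cite{nguyen}. With constraints, Si Salem \cite{salem} obtains regret of order $B_\infty^{1/3}T^{2/3}$ for a known budget and $B_\infty^{1/3}T^{7/9}$ for an unknown one, with $\tilde O(\sqrt T)$ violation that may cancel over time. The closest treatment of localized change that we know is by Levy, Touitou and Rosenberg \cite{levy}, who give separate change budgets to fixed classes of arms. In our problem the volatile arms are unknown, they change with time, and they may eventually cover the codebook.

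We borrow randomized change tests from \cite{auer,master}, the optimistic linear program from \cite{agrawal,efroni}, and marking in phases from paging \cite{fiat}. Our lower bounds adapt the block constructions of \cite{besbes,weihong,zhang} to physical channels. What is new is the local restart rule, the test that drives it, and the rate that results.

\section{Problem Statement}

A transmitter has a uniform linear array of $M$ antennas. For a spatial frequency $\omega\in\mathbb R/\mathbb Z$, the steering vector is
\[
a(\omega)=M^{-1/2}\big(e^{2\pi\ii k\omega}\big)_{k=0}^{M-1}.
\]
Write $\|\omega\|$ for the distance from $\omega$ to $\mathbb Z$. The codebook is indexed by $X=\{0,\dots,K-1\}$, where $K\ge M$ is a power of two. Beam $x$ is the vector $a(\theta_x)$ with $\theta_x=x/K$. The case $K=M$ is the DFT codebook.

User $0$ is the target, and the users in a set $\mathcal J$ must be protected. We divide all amplitudes by the full array gain $\sqrt M$. The channel of user $j$ in slot $t$ is then the row vector
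\begin{equation}\label{eq:channel}
H_{t,j}=\bar H_j+\sum_{l\in\mathcal L_j}\alpha_{t,l}\,a(\omega_{t,l})^* .
\end{equation}
The static background $\bar H_j$ is arbitrary. The disjoint sets $\mathcal L_j$ list the paths that move or fade. All these quantities are unknown and are fixed before the interaction starts. As in \cite{deng}, the reward and the constraint are
\begin{align*}
f_t(x)&=|H_{t,0}\,a(\theta_x)|,\\
g_t(x)&=\max_{j\in\mathcal J}\big(|H_{t,j}\,a(\theta_x)|-\xi_j\big),
\end{align*}
where $\xi_j$ is an interference threshold. Put $F_t=(f_t,g_t)$.

In slot $t\le T$, the transmitter draws a beam $x_t$ from a distribution $\pi_t$ of its choice. It observes $F_t(x_t)$ plus independent centered Gaussian noise of variance $s^2=\sigma^2/M>0$ in each coordinate. Thus $1/\sigma^2$ is the SNR of a unit-gain path with one antenna. The benchmark is the best feasible randomized beam of each slot,
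\[
\OPT_t=\max_\pi\{\E_\pi f_t:\ \E_\pi g_t\le0\}.
\]

We also cover square planar arrays. There $a(\omega)$ is the Kronecker product of two linear steering vectors of length $\sqrt M$, and $\|\cdot\|$ is the $\ell_1$ distance on $(\mathbb R/\mathbb Z)^2$. The directions $\theta_x$ form a uniform $\sqrt K\times\sqrt K$ grid, numbered row by row, with $\sqrt K\ge\sqrt M$ a power of two.

\section{Constrained Bandit Model with Local Drift}

\subsection{Preliminaries}

\textbf{Regularity Assumptions:} We use the following normalization, and the feasibility condition of \cite{deng}.

\begin{assumption}[Boundedness]\label{as:b}
For all $t$ and $x$, $f_t(x)\in[0,1]$ and $g_t(x)\in[-1,1]$.
\end{assumption}

\begin{assumption}[Slater Condition]\label{as:s}
There is $\tau\in(0,1]$ such that, for every $t$, some distribution $\pi^o_t$ satisfies $\E_{\pi_t^o}g_t\le-\tau$.
\end{assumption}

\textbf{Mobility Budget:} We measure change by the motion of the paths. Both gradual motion and jumps are allowed.

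\begin{assumption}[Mobility Budget]\label{as:m}
The sets $\mathcal L_j$ contain at most $L$ paths in total, where $1\le L\le K$. Moreover, $|\alpha_{t,l}|\le1$ and
\[
\sum_{t,l}\|\omega_{t+1,l}-\omega_{t,l}\|\le P,\qquad
\sum_{t,l}|\alpha_{t+1,l}-\alpha_{t,l}|\le B .
\]
\end{assumption}
Set $\Delta=1+P+B/M$ for a linear array, and $\Delta=1+P+B/\sqrt M$ for a planar array.

\textbf{Local Drift:} Let $\mathcal U=\{1,2,4,\dots,K\}$, and put
\[
D=|\mathcal U|=1+\log_2K,\qquad \Lambda=2\ln(64KT^2)\ge D.
\]
For $u\in\mathcal U$, partition $X$ into \emph{$u$-cells} of $u$ consecutive indices. The cells form a binary tree with root $X$. For $c\subseteq X$, let
\[
v_t(c)=\max_{x\in c}\|F_{t+1}(x)-F_t(x)\|_\infty .
\]
We extend $F_t$ as a constant for $t\ge T$.

\begin{definition}\label{def:local}
Let $1\le L\le K\le S$. The sequence $(F_t)$ has \emph{$(L,S)$-local drift} if there are sets $\mathcal N_{t,u}$ of $u$-cells such that, for every $u\in\mathcal U$:
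\begin{itemize}
\item[(a)] $\sum_t v_t(X)\le S$;
\item[(b)] $\sum_t\sum_{u\text{-cells }c\notin\mathcal N_{t,u}}v_t(c)\le S/u$;
\item[(c)] for any disjoint time intervals $I_1,\dots,I_k$,
\[
\sum_{i=1}^k\Big|\bigcup_{t\in I_i}\mathcal N_{t,u}\Big|\le kL+S/u .
\]
\end{itemize}
\end{definition}

One can think of $\mathcal N_{t,u}$ as the cells near a source of change. Condition (b) limits the change away from the sources. Condition (c) says that there are few sources and limits their travel. The learner does not know these sets. The upper bound uses the channel model only through the next lemma.

\begin{lemma}\label{lem:local}
Under Assumption~\ref{as:m}, for a linear or square planar array, $(F_t)$ has $(\min\{16L,K\},\,63D^2K\Delta)$-local drift.
\end{lemma}

\subsection{Algorithm}

Algorithm~\ref{alg} runs a sequence of \emph{trials}. A trial has an accuracy $\eps\in\{1,\frac12,\frac14,\dots\}$ and a guess $\hat L\in\mathcal U$. Define
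\[
\zeta=\zeta(\eps)=\min\{\eps,\eps^2/s^2\},\qquad m=\hat L/\eps,
\]
and let $b$ be the power of two in $[\hat L/\zeta,2\hat L/\zeta)$. The trial is \emph{admissible} if $\hat LK\le\eps\zeta T$.

Time is divided into \emph{rounds} of $D+1$ slots. A round has one \emph{learning slot}, followed by one \emph{audit slot} for each $u\in\mathcal U$. Counting from the start of the trial, we group rounds into \emph{$u$-blocks} of $ub$ rounds, and $u$-blocks into \emph{$u$-epochs} of $m$ blocks. A trial has four parts.

\begin{algorithm}[t]
\KwIn{$K$, $T$, $s$}
\ForEach{admissible $(\eps,\hat L)$, in order of increasing $\eps$}{
Set $N=Z=0$ and close all cells\;
\Repeat{$Z>160D\eps T$ or $N>160D\zeta T$}{
Begin a round $n$\;
\ForEach{$u$-block that begins now}{
Erase the data of the $A$ active $u$-cells and add $uA$ to $N$\;
Draw the threshold $\delta$ of the block\;}
Compute $\pi_n$ from \eqref{eq:lp}. In the learning slot, play a draw from $\pi_n$ and store the report\;
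In each audit slot, play the beam under audit, or a draw from $\pi_n$ if there is none\;
\ForEach{$u$-block that ends now}{
If a closed $u$-cell raised an alarm in this block, add $ub$ to $Z$\;}
}
}
If the trials run out, play arbitrary beams.
\caption{Local-Restart UCB with Constraints}\label{alg}
\end{algorithm}

First, it keeps a table. In round $n$, after any erasures and before the learning slot, suppose that beam $x$ has $k$ stored reports. Let $\hat F_n(x)=(\hat f_n(x),\hat g_n(x))$ be their mean, and let $w_n(x)=s\sqrt{\Lambda/k}$. If $k=0$, set $\hat F_n(x)=0$ and $w_n(x)=\infty$. \emph{Only reports from learning slots are stored.} Put $U_n=\min\{1,\hat f_n+w_n\}$ and $G_n=\max\{-1,\hat g_n-w_n\}$, and choose
\begin{equation}\label{eq:lp}
\pi_n\in\arg\max_\pi\{\E_\pi U_n:\ \E_\pi G_n\le0\}.
\end{equation}
If this program is infeasible, $\pi_n$ is a point mass at a minimizer of $G_n$.

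Second, it restarts locally. For $u\ge2$, a $u$-cell is \emph{open} during a $u$-block if it raised an alarm in an earlier block of the same $u$-epoch. Otherwise it is \emph{closed}. Cells of size $1$ are always closed. A cell is \emph{active} if it is the root or its parent is open. At the start of each $u$-block, the stored reports of all beams in active $u$-cells are erased. An alarm thus doubles the restart rate of a cell, and lets its two halves be tested separately.

Third, it audits the table. Each $u$-block has an independent threshold $\delta$, uniform on $(0,1]$. Let $q$ be the least element of $\{1,2,4,\dots\}$ with $q\ge s^2\Lambda/\delta^2$. Let $A$ be the number of active $u$-cells. If $A=0$ or $Aq>b$, the block has no audit. Otherwise it is cut into $Q=ub/q$ \emph{periods} of $q$ rounds. Independently in each period, at most one beam is selected, and each beam of an active $u$-cell is selected with probability $1/Q$. This is possible because $uA/Q=Aq/b\le1$. The selected beam $x$ is played in the $q$ audit slots of the period that belong to $u$. Let $\tilde F$ be the mean of these reports. The $u$-cell containing $x$ \emph{raises an alarm} if
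\begin{equation}\label{eq:alarm}
\|\tilde F-\hat F_n(x)\|_\infty>w_n(x)+2\delta
\end{equation}
for some round $n$ of the period.

Finally, it monitors its own cost. The counter $N$ records erasures, and $Z$ records the length of the blocks in which a closed cell raised an alarm. The trial stops at the end of the first round in which either counter exceeds its limit.

\section{Performance Analysis}

The regret and violation of \cite{deng} are $R(T)=\sum_t(\OPT_t-f_t(x_t))$ and $V(T)=[\sum_tg_t(x_t)]_+$. We bound versions in which a good slot cannot compensate for a bad one:
\begin{align*}
R^+(T)&=\sum_{t=1}^T\big[\OPT_t-\E_{\pi_t}f_t\big]_+,\\
V^+(T)&=\sum_{t=1}^T\big[\E_{\pi_t}g_t\big]_+ .
\end{align*}
Clearly $\E R\le\E R^+$. Also $\E V\le\E V^++\sqrt T$, because $g_t(x_t)-\E_{\pi_t}g_t$ is a martingale difference with variance at most $1$.

The first result applies to any constrained bandit on $X$.

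\begin{theorem}\label{thm:upper}
Suppose that Assumptions~\ref{as:b} and~\ref{as:s} hold and that $(F_t)$ has $(L,S)$-local drift. Suppose that the noise is independent across slots, centered, and $s$-sub-Gaussian in each coordinate. Then under Algorithm~\ref{alg}, both $\tau\,\E R^+(T)$ and $\E V^+(T)$ are at most
\[
C\Lambda^5\Big((s^2LS)^{1/3}T^{2/3}+\sqrt{LST}\Big),
\]
where $C$ is a universal constant.
\end{theorem}

Substituting Lemma~\ref{lem:local} and $s^2=\sigma^2/M$ gives the bound for beam alignment.

\begin{corollary}\label{cor:beam}
Under Assumptions~\ref{as:b}--\ref{as:m}, for a linear or square planar array, both $\tau\,\E R^+(T)$ and $\E V^+(T)$ are
\[
\tilde O\Big(\big(\tfrac KM\,\sigma^2L\Delta\big)^{1/3}T^{2/3}+\sqrt{KL\Delta T}\Big).
\]
Here $\tilde O$ hides only powers of $\log(KT)$.
\end{corollary}

The next theorem shows that both terms are necessary.

\begin{theorem}\label{thm:lower}
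Consider a linear array with $K=M$. Let $16\le L\le M/4$, $T\ge L$ and $P+B/M\ge1$. For every algorithm, even one that knows $L$, $P$ and $B$, there is a channel satisfying Assumptions~\ref{as:b}--\ref{as:m} with $\tau=1$ on which
\[
\E R(T)\ge c\min\Big\{T,\ (\sigma^2L\Delta)^{1/3}T^{2/3}+\sqrt{ML\Delta T}\Big\},
\]
where $c>0$ is universal. The bound $c\min\{T,(\sigma^2L\Delta)^{1/3}T^{2/3}\}$ holds even if the algorithm may transmit any vector of norm at most one, while the benchmark is confined to the codebook.
\end{theorem}

\begin{remark}
For $K=M$, the first term dominates once $T\ge M^3L\Delta/\sigma^4$. If $\sigma^2\ge M$, so that the SNR after beamforming is at most $0$~dB, it dominates whenever the bound is below $T$. In these regimes a larger array does not increase the fraction of the array gain lost to tracking. The gains may also vary $M$ times as much as the angles at no extra cost in order. The margin $\tau$ is measured in the same normalized units as $f_t$.
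\end{remark}

\begin{remark}
Any sequence with $\sum_tv_t(X)\le B_\infty$ and $B_\infty\ge1$ has $(1,KB_\infty)$-local drift, with all $\mathcal N_{t,u}$ empty. So the same algorithm attains the general rate $\tilde O((s^2KB_\infty)^{1/3}T^{2/3}+\sqrt{KB_\infty T})$ without knowing $B_\infty$. This provides the adaptive restarts asked for in \cite{deng} for a finite codebook, with $K$ in place of the information gain.
\end{remark}

\begin{remark}
Fast random phases need not be charged to $B$. Suppose that in each slot the gains in \eqref{eq:channel} are multiplied by a fresh, identically distributed vector of phases, and that every realization obeys Assumption~\ref{as:b}. Let $F_t$ denote the mean. Inequality \eqref{eq:drift} below holds for each fixed vector of phases, and hence for the mean, so Lemma~\ref{lem:local} remains valid. Theorem~\ref{thm:upper} then applies with $s^2=1+\sigma^2/M$.
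\end{remark}

Our last result shows that the angular order of the beams has to be used. Call an algorithm \emph{symmetric} if relabeling the beams in all $F_t$ by a fixed permutation relabels the law of its beam sequence in the same way. Any two DFT beams are at distance $\sqrt2$. Hence an algorithm is symmetric if it sees these beams only through a kernel of the form $k(\|a-a'\|_2)$ and breaks ties uniformly at random. This includes the algorithm of \cite{deng} with its squared exponential kernel, for every restart period.

\begin{proposition}\label{prop:blind}
Consider a linear array with $K=M\ge4$, and let $T=M^2/8$. There is a channel with $L=1$, $P\le\frac12$, $B=0$ and $\tau=1$ on which every symmetric algorithm has $\E R(T)\ge T/2$, at every noise level.
\end{proposition}

On the same channel, Corollary~\ref{cor:beam} gives regret $\tilde O(T^{5/6})$ whenever $\sigma^2\le M$.

\section{Proofs of Theorems}

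The main difficulty is to test for change at the right rate. Tests that are too rare miss a hidden path. Tests that are too frequent react to sidelobes and open too many cells. The uniform threshold $\delta$, shared by all beams in a block, balances the two. A cell raises an alarm with probability at most its variation, up to a rare concentration failure. Conversely, the probability of an alarm controls the error of the table. The second fact shows that every trial is cheap, whatever its parameters (Lemma~\ref{lem:cost}). The first shows that a trial with suitable parameters is rarely stopped (Lemma~\ref{lem:survive}).

\subsection{Proof of the Local Drift Property}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
Write $M=M_1^d$ and $K=K_1^d$, where $d\in\{1,2\}$ is the dimension of the array. For scalar $\omega$, let
\[
\Phi(\omega)=\frac1{M_1}\sum_{k=0}^{M_1-1}e^{2\pi\ii k\omega},\qquad
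\psi(\omega)=\min\Big\{1,\frac1{M_1\|\omega\|}\Big\}.
\]
Every sum of consecutive powers of $z=e^{2\pi\ii\omega}$ has modulus at most $1/(2\|\omega\|)$. Together with the trivial bounds and the identity $\sum_kkz^k=\sum_{j\ge1}\sum_{k\ge j}z^k$, this gives $|\Phi|\le\psi$ and $|\Phi'|\le\pi M_1\psi$.

We have $a(\omega)^*a(\theta)=\prod_{i=1}^d\Phi(\theta_i-\omega_i)$. Put $\Psi(\theta)=\prod_i\psi(\theta_i)$. To pass from slot $t$ to slot $t+1$, first change the gain of each path, and then move it along a shortest segment. The modulus and the maximum are $1$-Lipschitz, so
\begin{equation}\label{eq:drift}
\|F_{t+1}(x)-F_t(x)\|_\infty\le\int\Psi(\theta_x-\omega)\,d\mu_t(\omega).
\end{equation}
Here $\mu_t$ is a measure on these segments, to which path $l$ contributes the mass $|\alpha_{t+1,l}-\alpha_{t,l}|+\pi M_1\|\omega_{t+1,l}-\omega_{t,l}\|$. The total mass over all slots is at most $B+\pi M_1P\le\pi M_1\Delta$. Since $\Psi\le1$, condition (a) follows.

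Identify the $u$-cells with half-open boxes that tile the torus. Their sides are $k_i/K_1$, with $\prod_ik_i=u$. Two boxes are \emph{neighbors} if their indices differ cyclically by at most one in every coordinate. Let $\mathcal N_{t,u}$ consist of the neighbors of the boxes met by the segments of slot $t$.

Fix $\omega$ and a coordinate $i$. An interval at index distance $j\ge2$ from the one containing $\omega_i$ is at distance at least $(j-1)k_i/K_1$ from $\omega_i$. There are at most two such intervals for each $j$. The suprema of $\psi(\cdot-\omega_i)$ over them therefore sum to at most $2DK_1/(M_1k_i)$. With the remaining three intervals included, the sum is at most $5DK_1/k_i$. A box that is not a neighbor of the box of $\omega$ has index distance at least two in some coordinate. Summing over these boxes gives
\[
\sum_c\max_{x\in c}\Psi(\theta_x-\omega)\le\frac{20D^2K}{M_1u}.
\]
Integrating against $\sum_t\mu_t$ proves (b), since $20\pi\le63$.

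During a time interval, each path traces a curve, of length $\lambda$ say. Let $k_0=\min_ik_i$. Cut the curve into at most $1+\lambda K_1/k_0\le1+\lambda K/u$ pieces of length at most $k_0/K_1$. Each piece meets at most two intervals in each coordinate, so it contributes at most $4^d\le16$ cells. Over $k$ disjoint time intervals the total is at most $16(kL+PK/u)$. The total is also at most $kK$. This proves (c).
\end{proof}

\subsection{Proof of the Regret and Violation Bounds}

The terms of $R^+$ and $V^+$ are nonnegative. We may therefore let the algorithm run for $T$ rounds instead of $T$ slots, with $F_t$ constant after slot $T$. For a set $I$ of consecutive rounds, let $\nu_I(c)$ be the sum of $v_t(c)$ over the slots of $I$. Let $t_n$ be the learning slot of round $n$. Define the \emph{staleness} of the table by
\[
e_n(x)=\min\Big\{1,\big[\|\hat F_n(x)-F_{t_n}(x)\|_\infty-w_n(x)\big]_+\Big\},
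\]
and put $e_n=\max_xe_n(x)$ and $\bar w_n=\E_{\pi_n}\min\{1,w_n\}$.

\begin{lemma}\label{lem:slot}
Let $t$ be a slot of round $n$, and let $e=e_n+\nu_{\{n\}}(X)$. Then
\[
\OPT_t-\E_{\pi_n}f_t\le3e/\tau+2\bar w_n,\qquad \E_{\pi_n}g_t\le2e+2\bar w_n .
\]
\end{lemma}

\begin{proof}
We may assume $e<1$. Then $\|\hat F_n(x)-F_t(x)\|_\infty\le w_n(x)+e$ for all $x$. Hence
\begin{align*}
f_t-e&\le U_n\le f_t+e+2\min\{1,w_n\},\\
g_t+e&\ge G_n\ge g_t-e-2\min\{1,w_n\}.
\end{align*}
Some beam has $g_t\le0$. So $\E_{\pi_n}G_n\le e$, whether or not \eqref{eq:lp} is feasible. This proves the second claim.

The first claim is trivial if $e>\tau$. Otherwise, mix an optimal distribution for slot $t$ with $\pi^o_t$, giving $\pi_t^o$ the weight $e/\tau$. The mixture has mean constraint at most $-e$, so it is feasible in \eqref{eq:lp}. Its objective value is at least $\OPT_t-e/\tau-e$. The upper bound on $U_n$ completes the proof.
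\end{proof}

Define the \emph{cost} of a trial as $\sum_n(e_n+\bar w_n)$ over its rounds, plus the number of its slots in which a beam under audit is played. Let $\mathcal C$ be the total cost of all trials. By Lemma~\ref{lem:slot} and condition (a), the slots of the trials contribute at most
\begin{equation}\label{eq:reduce}
3(D+1)(\mathcal C+S)
\end{equation}
to each of $\tau R^+$ and $V^+$.

The next two lemmas are conditional on the history before the trial. In both proofs we imagine that the trial continues after it is stopped. Every block has its own independent threshold and selection variables. Every slot has its own independent noise and sampling variables.

\begin{lemma}\label{lem:cost}
Let $\eps_*\in(0,1]$ satisfy $S\le\eps_*\zeta(\eps_*)T$. Every admissible trial has expected cost $O(\Lambda^2(\eps+\eps_*)T)$.
\end{lemma}

\begin{proof}
Call a block \emph{entered} if its first round belongs to the actual trial. This event is determined before the block starts. For a $u$-block $\beta$, write $u_\beta=u$ and $|\beta|=ub$. Let $A_\beta$ be its number of active $u$-cells. Let $E_\beta$ be the event that a closed $u$-cell raises an alarm in $\beta$. All sums over $\beta$ below run over the entered blocks of all sizes.

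Step 1): \emph{Pathwise bounds.} Admissibility gives $Kb\le2\eps T$ and $K\le\zeta T$. Neither counter exceeds its limit before the last round of the trial. That round adds at most $DK$ to $N$. It lies in one block of each size, and these blocks have total length at most $2Kb$. Therefore
\begin{gather}
\sum_\beta|\beta|\le3DT,\qquad \sum_\beta u_\beta A_\beta\le161D\zeta T,\label{eq:p1}\\
\sum_\beta|\beta|\,\mathbf 1_{E_\beta}\le164D\eps T.\label{eq:p2}
\end{gather}
Put $\rho_\beta=A_\beta/b+s\sqrt{2\Lambda A_\beta/b}$. Note that $|\beta|\sqrt{A_\beta/b}=\sqrt{|\beta|}\sqrt{u_\beta A_\beta}$, that $\zeta\le\eps$, and that $s\sqrt\zeta\le\eps$. The Cauchy--Schwarz inequality and \eqref{eq:p1} give
\begin{equation}\label{eq:p3}
\sum_\beta|\beta|\rho_\beta=O(\Lambda^2\eps T).
\end{equation}

Step 2): \emph{Widths and audit slots.} Suppose that a beam is played in $k$ learning slots between two erasures. Its values of $\min\{1,w_n\}$ at these slots sum to at most $1+2s\sqrt{\Lambda k}$. The trial starts by erasing all beams and makes at most $N'=161D\zeta T$ erasures. Hence
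\[
\E\sum_n\bar w_n\le N'+2s\sqrt{\Lambda N'T}=O(\Lambda^2\eps T).
\]
If $\beta$ has an audit, then $\delta\ge\delta_1:=s\sqrt{\Lambda A_\beta/b}$, and the audit uses $u_\beta A_\beta q$ slots on average. Since $q\le1+2s^2\Lambda/\delta^2$, the expected number of slots used, given the past, is at most
\[
u_\beta A_\beta\,(1+2s^2\Lambda/\delta_1)\le2|\beta|\rho_\beta .
\]
By \eqref{eq:p3}, the expected total is $O(\Lambda^2\eps T)$.

Step 3): \emph{Staleness in one block.} For a round $n\in\beta$, let $e_n^\beta$ be the maximum of $e_n(x)$ over the beams in closed active $u_\beta$-cells, or $0$ if there are none. On the branch from the root to any beam, the first closed cell is active. Thus
\begin{equation}\label{eq:cover}
e_n\le\sum_{\beta\ni n}e_n^\beta .
\end{equation}

Fix $\beta$. Let $\mathcal F$ be generated by all the randomness except the threshold of $\beta$, its selection variables, and the noise in its own audit slots. Reports from audit slots are never stored, and an alarm has no effect before its block ends. So the table throughout $\beta$ is $\mathcal F$-measurable. The same holds for the numbers $e_n^\beta$, the status of the $u_\beta$-cells, and the event that $\beta$ is entered.

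Condition on $\mathcal F$ and on a threshold $\delta>\rho_\beta$, and suppose $A_\beta\ge1$. Then $A_\beta q\le b$, so the audit takes place. Call a period $I$ \emph{exposed} if $\nu_I(X)\le\delta$ and $e_n^\beta>4\delta$ for some $n\in I$. For an exposed period, fix such a round $n$ and a beam $x$ that attains $e_n^\beta$.

This beam is selected with probability $1/Q$. If it is, then with probability at least $1-4e^{-\Lambda/2}\ge\frac12$, the mean audit noise is at most $\delta$ in both coordinates. In that case $\|\tilde F-F_{t_n}(x)\|_\infty\le2\delta$. So \eqref{eq:alarm} holds, and $E_\beta$ occurs. These events are conditionally independent across periods. If $k\le Q$ periods are exposed, then
\[
\PP(E_\beta\mid\mathcal F,\delta)\ge1-\Big(1-\frac1{2Q}\Big)^k\ge\frac k{4Q}=\frac{kq}{4|\beta|}.
\]
At most $\nu_\beta(X)/\delta$ periods have $\nu_I(X)>\delta$. Consequently
\[
\#\{n\in\beta:e_n^\beta>4\delta\}\le4|\beta|\,\PP(E_\beta\mid\mathcal F,\delta)+\frac{q\,\nu_\beta(X)}\delta .
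\]
This inequality is trivial if $A_\beta=0$. We use it for $\delta>\max\{\rho_\beta,\eps_*\}$, and bound the count by $|\beta|$ for smaller $\delta$. The count integrates over $\delta\in(0,1]$ to $\frac14\sum_{n\in\beta}e_n^\beta$. The threshold is uniform and independent of $\mathcal F$, and
\[
\int_{\eps_*}^1\frac q\delta\,d\delta\le\ln\frac1{\eps_*}+\frac{s^2\Lambda}{\eps_*^2}\le\frac{2\Lambda}{\zeta(\eps_*)}.
\]
We obtain
\begin{align}
\frac14\sum_{n\in\beta}e_n^\beta\le{}&|\beta|(\rho_\beta+\eps_*)+4|\beta|\,\PP(E_\beta\mid\mathcal F)\notag\\
&+2\Lambda\,\nu_\beta(X)/\zeta(\eps_*).\label{eq:block}
\end{align}

Step 4): \emph{Summation.} Multiply \eqref{eq:block} by the $\mathcal F$-measurable indicator that $\beta$ is entered, take expectations, and sum over the blocks. By condition (a), $\sum_\beta\nu_\beta(X)\le DS\le D\eps_*\zeta(\eps_*)T$. With \eqref{eq:p1}--\eqref{eq:cover}, this yields $\E\sum_ne_n=O(\Lambda^2(\eps+\eps_*)T)$. Adding the bounds of Step 2 proves the lemma.
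\end{proof}

\begin{lemma}\label{lem:survive}
If $\hat L\ge L$ and $\hat LS\le\eps\zeta T$, the trial is admissible. It is stopped by round $T$ with probability at most $1/4$.
\end{lemma}

\begin{proof}
Admissibility follows from $K\le S$.

Each table entry and each audit mean is an average of some number $k$ of reports. Let $\mathcal G$ be the event that, up to round $T$, the averaged noise is always at most $s\sqrt{\Lambda/k}$ in both coordinates. A table entry is specified by a beam, a starting round and $k$. An audit mean is specified by a cell size and a starting round. The sub-Gaussian martingale tail bound and a union bound give
\[
\PP(\mathcal G^c)\le4(KT^2+DT)e^{-\Lambda/2}\le1/8 .
\]

Suppose that $\mathcal G$ holds and that a cell $c$ raises an alarm in a block $\beta$ with threshold $\delta_\beta$. The data of $c$ were erased when $\beta$ began. So both averages in \eqref{eq:alarm} use only slots of $\beta$. Their noise-free parts differ by more than $\delta_\beta$, and therefore
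\begin{equation}\label{eq:nec}
\delta_\beta<\nu_\beta(c).
\end{equation}

Consider the pairs formed by a $u$-cell and a $u$-epoch that begins by round $T$. Let $Y_u$ count those for which \eqref{eq:nec} holds in some block of the epoch. This variable depends only on the thresholds. There are $k\le T/(ubm)$ complete epochs. An incomplete last epoch contributes at most $K/u\le S/u$ pairs. In the complete epochs, by condition (c), at most $kL+S/u$ pairs have their cell in $\mathcal N_{t,u}$ at some slot $t$ of the epoch. Any other pair is counted with probability at most the sum of $v_t(c)$ over the epoch. By condition (b), these probabilities add up to at most $S/u$. Hence
\[
\E Y_u\le\frac{LT}{ubm}+\frac{3S}u .
\]
Let $Y'$ count the $1$-blocks with $\delta_\beta<\nu_\beta(X)$. By condition (a), $\E Y'\le S$.

For $u\ge2$, a cell that raises an alarm is open for the rest of its epoch. So on $\mathcal G$, at most $Y_u$ of the $u$-blocks add to $Z$. At most $Y'$ of the $1$-blocks do so.

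The root causes at most $K+T/b$ erasures. An open $u$-cell causes $2u$ erasures per $u$-block through its two children, and it stays open for at most $m$ blocks. So on $\mathcal G$, up to round $T$,
\begin{align*}
Z&\le Z^*:=bY'+\sum_{u\ge2}ubY_u,\\
N&\le N^*:=K+T/b+\sum_{u\ge2}2umY_u .
\end{align*}
The hypotheses give $LT/m\le\eps T$ and $bS\le2\eps T$. They also show that each of $K$, $LT/b$ and $mS$ is at most $\zeta T$. Thus
\begin{align*}
\E Z^*&\le D(LT/m+3bS)\le7D\eps T,\\
\E N^*&\le2\zeta T+D(2LT/b+6mS)\le10D\zeta T .
\end{align*}
By Markov's inequality, the trial is stopped with probability at most $\frac18+\frac7{160}+\frac{10}{160}<\frac14$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\eps_*$ be the smallest number of the form $2^j$, $j\in\mathbb Z$, with $2LS\le\eps_*\zeta(\eps_*)T$. Then
\[
\eps_*T\le3\big((s^2LS)^{1/3}T^{2/3}+\sqrt{LST}\big).
\]
If $\eps_*>1$, the theorem is trivial. Otherwise take $\hat L\in\mathcal U$ with $L\le\hat L<2L$. Lemma~\ref{lem:survive} applies to $(\eps,\hat L)$ for every accuracy $\eps\ge\eps_*$. So for $j\ge0$, the algorithm reaches accuracy $2^j\eps_*$ with probability at most $4^{-j}$. It runs out of trials with probability at most $\eps_*^2$, and then loses at most $T$ more in the first $T$ slots.

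Each accuracy has at most $D$ trials. Admissibility forces $\eps\ge T^{-1/2}$, so there are at most $\Lambda$ accuracies. By Lemma~\ref{lem:cost},
\[
\E\,\mathcal C\le O(D\Lambda^2\eps_*T)\Big(\Lambda+\sum_{j\ge1}4^{-j}2^j\Big)=O(\Lambda^4\eps_*T).
\]
Since $S\le\eps_*T$, the bound \eqref{eq:reduce} finishes the proof.
\end{proof}

\subsection{Proof of the Lower Bounds}

In this subsection there is one protected user, with zero channel and threshold $1$. Then $g_t\equiv-1$, and its reports carry no information. We construct random channels. A lower bound on the average regret then holds for at least one realization.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $S_0=\max\{B,MP\}$. The hypotheses give $S_0\ge M\Delta/4$ and $S_0\ge32$. If $S_0=B$, we vary only the gains (the \emph{gain case}). Otherwise we vary only the angles (the \emph{angle case}). It suffices to prove the bound for each of the two terms separately.

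Step 1): \emph{The first term, with arbitrary beams.} Let
\[
\eps=\min\Big\{1,\Big(\frac{s^2LS_0}{72T}\Big)^{1/3}\Big\},\qquad W=\Big\lceil\frac{2\eps T}{S_0}\Big\rceil .
\]
The vectors $a_l=a(l/M)$, $1\le l\le L$, are orthonormal. We define $L$ states. In state $l$, the target's channel is $(\Gamma a_l)^*$ for a fixed matrix $\Gamma$.

In the gain case, $\bar H_0=0$ and path $l$ sits at $l/M$. Its gain is $\eps$ in state $l$ and $0$ in the other states. So $\Gamma=\eps I$.

In the angle case, all gains equal $1$ and $\bar H_0=-\sum_la_l^*$. Path $l$ sits at $l/M$, except in state $l$, where it is shifted by $\eta=\eps/(2\pi(M-1))$. So $\Gamma=\operatorname{diag}(e^{2\pi\ii k\eta}-1)_{k=0}^{M-1}$.

In both cases $\|\Gamma\|\le\eps$, and beam $l$ has strength at least $5\eps/12$ in state $l$. In the angle case, this holds because $\sin y\ge5y/6$ on $[0,1]$, which gives
\[
|a_l^*\Gamma a_l|\ge\frac1M\sum_{k=0}^{M-1}\sin(2\pi k\eta)\ge\frac{5\eps}{12}.
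\]

Cut the horizon into blocks of $W$ slots, the last possibly shorter. Draw an independent uniform state for each block. There are at most $T/W\le S_0/(2\eps)$ changes of state. Each uses at most $2\eps$ of the budget $B$, or at most $2\eps/M$ of the budget $P$. So Assumption~\ref{as:m} holds.

Fix a slot, and condition on the history before its block. Let $\PP_l$ be the law, in state $l$, of the interaction up to the choice of the transmitted vector in this slot. Let $\PP_0$ be this law when the channel in the block is zero. For every vector $y$ with $\|y\|_2\le1$, Bessel's inequality gives
\begin{equation}\label{eq:bessel}
\sum_{l=1}^L|(\Gamma a_l)^*y|^2\le\eps^2 .
\end{equation}
At most $W-1\le2\eps T/S_0$ reports of the block precede the slot. By the chain rule and \eqref{eq:bessel},
\[
\frac1L\sum_l\mathrm{KL}(\PP_0\,\|\,\PP_l)\le\frac{(W-1)\eps^2}{2s^2L}\le\frac1{72}.
\]
By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/12$. Rewards lie in $[0,\eps]$. By \eqref{eq:bessel}, the reward of any fixed $y$, averaged over the states, is at most $\eps/\sqrt L\le\eps/4$. So the expected reward in the slot is at most $\eps/4+\eps/12=\eps/3$.

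The expected regret is thus at least $\eps T/12$. Since $s^2S_0\ge\sigma^2\Delta/4$, this proves the bound for the first term.

Step 2): \emph{The second term.} Path $l$ now rests at $2l/M$. In the gain case its resting gain is $0$. In the angle case its gain is $1$, and the background cancels it at rest. In both cases the background also contains $\frac12a(0)^*$. At rest, beam $0$ has strength $\frac12$ and all other beams have strength $0$.

A \emph{flash} of path $l$ temporarily sets its gain to $1$, or moves it to $(2l+1)/M$, respectively. This raises beam $2l$ to strength $1$, and in the angle case also beam $2l+1$. By orthogonality, no other beam changes. The budget allows $h=\lfloor S_0/2\rfloor\ge16$ flashes.

Let $k=\lceil\sqrt{T/(Lh)}\rceil$. Then $Lk^2\le T$: either $k=1$, or $Lk^2\le4T/h$. Use $\lfloor T/(Lk^2)\rfloor\le h$ blocks, each made of $k$ windows of $Lk$ slots. Treat the blocks independently. With probability $\frac12$, a block has no flash. Otherwise, one of the $Lk$ pairs (path, window) is chosen uniformly, and that path flashes throughout that window.

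Condition on the history before a block. Let $Y$ be the number of slots spent off beam $0$ when the block has no flash. The regret in that case is $Y/2$. Couple the runs with and without a flash by using the same noise and internal randomness. They agree until the algorithm plays a flashing beam. Each slot off beam $0$ tests at most one pair, so the flash is found with probability at most $\E Y/(Lk)$. A missed flash costs at least $Lk/2$. The expected regret in the block is therefore at least
\[
\frac{\E Y}4+\frac{Lk}4\Big(1-\frac{\E Y}{Lk}\Big)=\frac{Lk}4 .
\]
There are at least $T/(2Lk^2)$ blocks, and the regret in the remaining slots is nonnegative. The total is at least $T/(8k)\ge\frac1{16}\min\{T,\sqrt{LhT}\}$. Since $h\ge M\Delta/16$, this proves the bound for the second term.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:blind}]
Take one path of unit gain and no background. For $k=0,\dots,M/2-1$, the path stays at $k/M$ during the $k$-th stretch of $M/4$ slots. In that stretch, $f_t$ is the indicator of beam $k$.

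A symmetric algorithm has the same expected regret when the beams are relabeled by a uniformly random permutation. Given the earlier stretches, the good beam of the current stretch is then uniform over at least $M/2$ beams. Until the algorithm plays it, the algorithm acts as it would on the zero channel. It therefore finds the good beam within the stretch with probability at most $(M/4)/(M/2)=\frac12$. Otherwise it loses $1$ in every slot of the stretch.
\end{proof}

\section{Conclusion}

For a linear array with the DFT codebook and a fixed Slater margin, we determined the minimax dynamic regret of interference constrained beam alignment up to logarithmic factors, in the parameter range of Theorem~\ref{thm:lower}. Its leading term depends on the number of moving paths, their total motion and the per-antenna SNR, and it does not grow with the array. Local restarts attain this rate, and the same rate for the violation, without knowledge of the motion.

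Several questions remain. Since $\Delta\ge1$, our bound does not reduce to $\sqrt T$ for a static channel, and we have no matching lower bound for planar arrays. The constants and logarithmic factors were chosen for the proofs, and we have not evaluated the algorithm numerically. Finally, the benchmark is limited to steering beams. Competing with beamformers that combine several paths coherently would require tracking their phases from magnitude reports.

\begin{thebibliography}{99}

\bibitem{deng} Y.~Deng, X.~Zhou, A.~Ghosh, A.~Gupta, and N.~B. Shroff, ``Interference constrained beam alignment for time-varying channels via kernelized bandits,'' arXiv:2207.00908, 2022.

\bibitem{zhang} X.~Zhang, ``Variance-aware non-stationary bandits: All-budget regret bounds and adaptation costs,'' arXiv:2610.26116, 2026.

\bibitem{hashemi} M.~Hashemi, A.~Sabharwal, C.~E. Koksal, and N.~B. Shroff, ``Efficient beam alignment in millimeter wave systems using contextual bandits,'' in \emph{Proc. IEEE INFOCOM}, 2018.

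\bibitem{combes} R.~Combes and A.~Proutiere, ``Unimodal bandits: Regret lower bounds and optimal algorithms,'' in \emph{Proc. ICML}, 2014.

\bibitem{hassanieh} H.~Hassanieh, O.~Abari, M.~Rodriguez, M.~Abdelghany, D.~Katabi, and P.~Indyk, ``Fast millimeter wave beam alignment,'' in \emph{Proc. ACM SIGCOMM}, 2018.

\bibitem{qin} H.~Qin, T.~Duong, M.~F. Li, and C.~Zhang, ``Physics-informed parametric bandits for beam alignment in mmWave communications,'' arXiv:2510.18299, 2025.

\bibitem{besbes} O.~Besbes, Y.~Gur, and A.~Zeevi, ``Stochastic multi-armed-bandit problem with non-stationary rewards,'' in \emph{Proc. NeurIPS}, 2014.

\bibitem{weihong} C.-Y. Wei, Y.-T. Hong, and C.-J. Lu, ``Tracking the best expert in non-stationary stochastic environments,'' in \emph{Proc. NeurIPS}, 2016.

\bibitem{auer} P.~Auer, P.~Gajane, and R.~Ortner, ``Adaptively tracking the best bandit arm with an unknown number of distribution changes,'' in \emph{Proc. COLT}, 2019.

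\bibitem{master} C.-Y. Wei and H.~Luo, ``Non-stationary reinforcement learning without prior knowledge: An optimal black-box approach,'' in \emph{Proc. COLT}, 2021.

\bibitem{hong} K.~Hong, Y.~Li, and A.~Tewari, ``An optimization-based algorithm for non-stationary kernel bandits without prior knowledge,'' in \emph{Proc. AISTATS}, 2023.

\bibitem{nguyen} N.~Nguyen, S.~Gaucher, and C.~Vernade, ``Non-stationary Lipschitz bandits,'' arXiv:2505.18871, 2025.

\bibitem{salem} T.~Si Salem, ``Bandits in flux: Adversarial constraints in dynamic environments,'' arXiv:2601.19867, 2026.

\bibitem{levy} O.~Levy, N.~Touitou, and A.~Rosenberg, ``Nonstationary multi-armed bandits with heterogeneous arm classes,'' arXiv:2611.37460, 2026.

\bibitem{agrawal} S.~Agrawal and N.~R. Devanur, ``Bandits with concave rewards and convex knapsacks,'' in \emph{Proc. ACM EC}, 2014.

\bibitem{efroni} Y.~Efroni, S.~Mannor, and M.~Pirotta, ``Exploration-exploitation in constrained MDPs,'' arXiv:2003.02189, 2020.

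\bibitem{fiat} A.~Fiat, R.~M. Karp, M.~Luby, L.~A. McGeoch, D.~D. Sleator, and N.~E. Young, ``Competitive paging algorithms,'' \emph{J. Algorithms}, vol.~12, no.~4, pp. 685--699, 1991.

\end{thebibliography}

\end{document}
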